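\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\g}{\,|\,}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{What Dirichlet Process Mixtures of Generalized Linear Models\\ Can Learn from Many Independent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the regressions that a Dirichlet process mixture of generalized linear models (DP-GLM) can learn from a large number $d$ of independent covariates. Each covariate is standard normal, or categorical with level probabilities bounded below. The GLM is logistic, Poisson or Gaussian, the base measure is a standard one with fixed hyperparameters, and the true response distribution is arbitrary up to moment, positivity and regularity conditions. The loss is the total variation error of the Bayes predictive distribution, averaged over time. We prove that quasi-polynomially many observations suffice for every fixed accuracy if and only if the truth can be approximated, to every fixed accuracy, by a tree of polylogarithmic depth whose leaves are constant-weight mixtures of GLMs with quasi-polynomially bounded parameters. For the Dirichlet process mixture without slopes, the same holds with constant leaves. We also show that, with Gaussian covariates, the slopes reduce the sample complexity of a dense linear regression from exponential to polynomial in $d$, while a nonlinear Lipschitz function of the same index still needs exponentially many observations.
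\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the problem of predicting a response $Y$ from covariates $X=(X_1,\dots,X_d)$, where
\[
Y\g X=x\ \sim\ f_0(\cdot\g x),
\]
the conditional density $f_0$ is unknown, and $d$ is large. The \textit{Dirichlet process mixture of generalized linear models} (DP-GLM) of \citet{HBP} treats this as a problem of clustering. Each cluster has a product distribution for the covariates and a GLM for the response. A prediction averages the GLMs, with weights that reflect how well each cluster explains $x$.

In fixed dimension this model is consistent for large classes of distributions. So is the plain Dirichlet process mixture model (DPMM), in which the local GLMs have no slopes. Consistency therefore says little about why one would use the DP-GLM. \citet{HBP} argued, from experiments and the form of the posterior, that the slopes make the model resist dimension better. They also found that with many covariates the response loses its hold on the clustering, and they closed by asking when this can be avoided.

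We answer this question for independent covariates that are standard normal or categorical. This design is favorable to the model, because a single cluster fits the covariates exactly. Whether learning succeeds then depends on the shape of $f_0$, and we identify the shapes for which it does.

The answer is in terms of trees. A \textit{treed GLM} splits the covariate space along the axes and places in each leaf a mixture of GLMs whose weights do not depend on $x$. Let $N(\delta)$ be the sample size at which the time-averaged prediction error of the DP-GLM falls to $\delta$. Let $T(\delta)$ be the least $T$ such that a treed GLM with depth at most $T$ and parameters bounded by $e^T$ is within $\delta$ of $f_0$. Under the assumptions of Section~\ref{sec:model}, for each $\delta$ there are $\epsilon$ and $C$, independent of $d$ and $f_0$, such that
\[
\log N(\delta)\le C\big(T(\epsilon)^2+\log 2d\big),\qquad
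T(\delta)\le C\log^5\big(2dN(\epsilon)\big).
\]
The same inequalities relate the DPMM to trees with constant leaves.

The second inequality is the main result. Nothing in the DP-GLM resembles a tree: its clusters overlap, and each may move all $d$ coordinates at once. With a handful of clusters, its weights can \textit{represent} smooth gates in oblique directions that no shallow tree approximates. But the clusters must also reproduce the distribution of the covariates. We show that this forces the weights to act like a shallow tree.

The paper proceeds as follows. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} recalls the ingredients. Section~\ref{sec:model} gives the model and the assumptions. Section~\ref{sec:theory} states the theorems and two examples, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Related work}
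\label{sec:related}

Regression through a joint Dirichlet process mixture goes back to \citet{MEW}. \citet{SN} combined diagonal covariate kernels with local multinomial logistic models, and \citet{HBP} extended this to general GLMs. The asymptotic theory of such mixtures is mostly for fixed $d$. It covers consistency and rates for the joint density \citep{GGR,STG,CD} and, for related conditional models, adaptive rates for the conditional density \citep{NP}. These results give sufficient conditions, with constants that depend on the dimension.

The effect of many covariates was examined by \citet{WDPT}, who showed how they come to dominate the partition and proposed an enriched prior; see also the survey of \citet{WIP}. \citet{CCD} proved that the posterior partition of a Gaussian mixture can degenerate when $d\to\infty$ with the sample size fixed. These works do not determine which regression functions remain learnable.

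It is well known that a decision tree gives rise to a mixture of product distributions \citep{FOS,CM}. Our first inequality uses that observation. The closest relatives of our second inequality are in query complexity. \citet{Smyth} and \citet{HJR} build shallow trees for Boolean functions under product distributions, starting from approximate certificates and from the partition bound. Certificates also enter the recent proof of the Aaronson--Ambainis conjecture; see \citet{BDST}. From this literature we take the plan of repeatedly querying a coordinate that the certificates use often. The results of \citet{Smyth} and \citet{HJR} have better exponents than ours, but concern subcubes with constant labels. Here the components are general kernels, possibly Gaussian, each carries a GLM in all $d$ covariates, and they are chosen by a posterior.

The proofs also use the bound of \citet{Barron} on cumulative risk, the random covering argument of \citet{Wyner}, the first-order condition for mixture likelihoods \citep{Lindsay}, the head and tail decomposition of a linear form \citep{Servedio}, and the hybrid argument of \citet{OSSS}.

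\section{Mathematical background}
\label{sec:background}

We write $\TV$ for total variation distance, which is half the $L^1$ distance, and $\KL$ for Kullback--Leibler divergence.

\paragraph{Dirichlet Process Mixtures.}
A draw $G\sim DP(\alpha\G_0)$ has the form $\sum_{k\ge0}w_k\delta_{\theta^*_k}$. The atoms are i.i.d.\ from $\G_0$, and the weights come from independent $\mathrm{Beta}(1,\alpha)$ stick breaking \citep{Ferguson,Sethuraman}. Draws $\theta_1,\dots,\theta_n$ from $G$ form clusters. Given the partition, the cluster parameters are i.i.d.\ from $\G_0$. The number of clusters is a sum of independent Bernoulli variables with total mean $O(\log n)$. Finally,
\begin{equation}\label{eq:urn}
\E[G\g\theta_{1:n}]=\frac{\alpha\G_0+\sum_{i\le n}\delta_{\theta_i}}{\alpha+n}.
\end{equation}

\paragraph{Generalized Linear Models.}
The linear predictor is $\eta_\beta(x)=\beta_0+\sum_j\beta_j(x_j)$. For a continuous covariate $\beta_j(x_j)=\beta_jx_j$, and for a categorical covariate there is one coefficient per level. The response density $g(y\g\eta,\tau)$ is Bernoulli with log odds $\eta$, Poisson with mean $e^\eta$, or $N(\eta,\tau^2)$. In the first two cases $\tau=1$ throughout. In all three, the distribution function at any $y$ is monotone in $\eta$.

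\paragraph{Treed Models.}
We use a version of the treed models of \citet{CGM} with random coefficients in the leaves. Categorical levels are coded by integers.

\begin{definition}
A \emph{treed GLM} is a conditional density
\[
f(y\g x)=\int g(y\g\eta_\beta(x),\tau)\,H_{\ell(x)}(d\beta,d\tau),
\]
where $\ell(x)$ is the leaf of $x$ in a binary tree with splits $\{x_j\le s\}$, and each $H_\ell$ is a probability measure. It has \emph{complexity} at most $T$ if the depth is at most $T$ and every $H_\ell$ is supported on $\{\|\beta\|_\infty\le e^T,\ |\log\tau|\le T\}$.
\end{definition}

\section{Dirichlet process mixtures of GLMs with many covariates}
\label{sec:model}

\subsection{Model formulation}

A component with parameter $\theta=(\theta_x,\beta,\tau)$ has density
\[
f_\theta(x,y)=q_\theta(x)\,g(y\g\eta_\beta(x),\tau),\qquad q_\theta(x)=\prod_{j=1}^dq_{\theta,j}(x_j).
\]
The factor $q_{\theta,j}$ is $N(\mu_j,\sigma_j^2)$ for a continuous covariate and an arbitrary probability vector for a categorical one. The DP-GLM is
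\[
G\sim DP(\alpha\G_0),\qquad\theta_i\g G\sim G,\qquad(X_i,Y_i)\g\theta_i\sim f_{\theta_i}.
\]
The data $D_n=(X_i,Y_i)_{i\le n}$ are in fact i.i.d.\ from a law $P_0$ with density $p_0(x,y)=p(x)f_0(y\g x)$. Let $P$ be the law of $X$. Put
\[
r(y)=g(y\g0,1),\qquad R(x,y)=p(x)r(y),\qquad V=p_0/R .
\]
We use $R$ for the corresponding law as well. The following are assumed throughout.

\begin{enumerate}[({A}1)]
\item \textit{Covariates.} The density is a product, $p=\prod_jp_j$. A continuous covariate is $N(0,1)$. A categorical covariate has at least two levels, each with probability at least $p_*>0$.
\item \textit{Base measure.} Under $\G_0$ the $d$ covariate blocks and the response block are independent. The pairs $(\mu_j,\sigma_j^2)$ have a common law, either normal-inverse-gamma or independent normal and log-normal. The probability vectors are symmetric Dirichlet with a common parameter. For a Gaussian response $\tau^2$ is inverse gamma. Given $\tau$, the coefficients are i.i.d.\ $N(0,v_0\tau^2)$. The hyperparameters, including $\alpha$, do not depend on $d$ or $n$.
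\item \textit{Response.} We have $\E_{P_0}[Y^2+\log^2V]\le B$ and $\E_R[\log^2V]\le B$. For a continuous response, also $\iint|f_0(y+z\g x)-f_0(y\g x)|\,dy\,P(dx)\le B|z|$ for all $z$.
\end{enumerate}

The base measures in (A2) are of the kinds used by \citet{HBP}. Assumption (A3) excludes noiseless responses, but asks for no smoothness or sparsity in $x$, and $f_0(\cdot\g x)$ need not belong to the GLM family. It holds, for instance, if $f_0=g(\cdot\g\eta_0(x),1)$ for any measurable $\eta_0$ with $\E e^{3|\eta_0(X)|}$ bounded.

\subsection{Posterior prediction}

Let $\hat G_n=\E[G\g D_n]$ and $\hat p_n=\int f_\theta\,\hat G_n(d\theta)$. The Bayes predictive density of a new response given its covariates is $\hat f_n(y\g x)=\hat p_n(x,y)/\hat p_n(x)$. We measure error by
\[
\rho(f,f_0)=\int\TV\big(f(\cdot\g x),f_0(\cdot\g x)\big)\,P(dx).
\]
For a binary response this is the mean absolute error of the mean function.

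\begin{definition}
The \emph{sample complexity} $N(\delta)$ is the least integer $N\ge1$ such that
\[
\frac1n\sum_{i=0}^{n-1}\E\,\rho(\hat f_i,f_0)\le\delta\qquad\text{for all }n\ge N.
\]
The \emph{tree complexity} $T(\delta)$ is the least integer $T\ge1$ such that $\rho(f,f_0)\le\delta$ for some treed GLM $f$ of complexity at most $T$. Either is $\infty$ if no such integer exists.
\end{definition}

If $\E\rho(\hat f_n,f_0)\le\delta/2$ for all $n\ge N$, then $N(\delta)\le\lceil2N/\delta\rceil$. So our lower bounds also apply to the error without averaging.

\subsection{The model without slopes}

The DPMM is obtained by setting every coefficient except $\beta_0$ to zero. When we apply a definition or theorem to the DPMM, we make the same restriction in all components and all leaves. A treed GLM then has one response distribution per leaf.

\section{Sample Complexity of the DP-GLM Regression Model}
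\label{sec:theory}

Constants may depend on the stated accuracy, on $p_*$ and $B$, on the response family and on the hyperparameters. They do not otherwise depend on $d$, $P$ or $f_0$.

\subsection{Equivalence with Treed Models}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For every $\delta>0$ there are $\epsilon>0$ and $C<\infty$ such that
\[
\log N(\delta)\le C\big(T(\epsilon)^2+\log2d\big)
\qquad\text{and}\qquad
T(\delta)\le C\log^5\big(2dN(\epsilon)\big).
\]
This holds for the DP-GLM and for the DPMM.
\end{theorem}

Consider a sequence of problems with $d\to\infty$ and the same constants in (A1)--(A3). By the theorem, $\log N(\delta)\le(\log d)^{O(1)}$ for every $\delta$ if and only if $T(\delta)\le(\log d)^{O(1)}$ for every $\delta$.

The proof passes through a third quantity. Define
\[
\Theta_L=\{\theta:\ \KL(q_\theta\|p)\le L,\ \|\beta\|_\infty\le e^L,\ |\log\tau|\le L\}.
\]
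Let $\M_L$ be the set of all mixtures of the densities $f_\theta$, $\theta\in\Theta_L$. The number of components is unrestricted, so $\M_L$ is convex. The \textit{information radius} $L(\delta)$ is the least integer $L\ge\log2d$ such that $\TV(u,p_0)\le\delta$ for some $u\in\M_L$. It determines $\log(2dN)$ up to constant factors and a change of accuracy.

\begin{theorem}\label{thm:radius}
Assume (A1)--(A3). For either model and every $\delta>0$, there are $\epsilon>0$ and $C<\infty$ such that
\[
\log N(\delta)\le CL(\epsilon)\qquad\text{and}\qquad L(\delta)\le C\log\big(2dN(\epsilon)\big).
\]
\end{theorem}

The second inequality assumes only that the \textit{conditional} predictions are good. It rests on two facts. The posterior makes little use of clusters whose divergence from $p$ is much larger than $\log n$. And a mixture that nearly maximizes the joint likelihood cannot have the right conditional together with the wrong marginal.

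\begin{theorem}\label{thm:tree}
Assume (A1) and (A3). For either model and every $\delta>0$, there are $\epsilon>0$ and $C<\infty$ such that
\[
L(\delta)\le C\big(T(\epsilon)^2+\log2d\big)\qquad\text{and}\qquad T(\delta)\le CL(\epsilon)^5.
\]
The tree in the second bound can be chosen to consult at most $CL(\epsilon)^4$ distinct covariates on each path.
\end{theorem}

To prove the second bound, we split on covariates until no remaining one is altered much by a typical cluster. We then view each cluster as a random map that overwrites some coordinates. The maps of independent clusters nearly commute, and each preserves $P$ on average. It follows that a single covariate vector can pass for a draw from many independent clusters at once. The dependence of the weights on $x$ then has almost no effect on the prediction.

Theorem~\ref{thm:main} follows by composing Theorems~\ref{thm:radius} and~\ref{thm:tree}. These are proved in Appendices~\ref{app:radius} and~\ref{app:tree}.

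\subsection{Sample Complexity Example: Diffuse Signals}

Let $X^{(j)}$ be $X$ with coordinate $j$ redrawn independently. The largest influence of a single covariate is
\[
\iota=\max_j\ \E\,\TV\big(f_0(\cdot\g X),f_0(\cdot\g X^{(j)})\big).
\]

\begin{corollary}\label{cor:diffuse}
Assume (A1)--(A3). For either model and every $\delta>0$, there are $\epsilon,c>0$ such that at least one of the following holds:
\begin{enumerate}[(i)]
\item $\rho(f,f_0)\le\delta$ for a treed GLM $f$ with a single leaf;
\item $N(\epsilon)\ge\exp(c\,\iota^{-1/4})/(2d)$.
\end{enumerate}
\end{corollary}

Suppose that every covariate has polynomially small influence and the sample is quasi-polynomial. Then the DP-GLM can learn $f_0$ only if it is close to a random-coefficient GLM. The DPMM can learn $f_0$ only if $Y$ is nearly independent of $X$.

\subsection{Sample Complexity Example: Gaussian Model}

For a dense index, Theorem~\ref{thm:radius} shows which link functions benefit from the slopes.

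\begin{corollary}\label{cor:index}
Let $X\sim N(0,I_d)$ and $Y\g X\sim N\big(\psi(d^{-1/2}\sum_jX_j),1\big)$, where $\psi$ is a fixed Lipschitz function. Assume (A2), and allow constants to depend on $\psi$.
\begin{enumerate}[(i)]
\item If $\psi$ is affine, then for every $\delta>0$ the DP-GLM has $N(\delta)\le(2d)^C$ for some $C$.
\item If $\psi$ is not affine, the DP-GLM has $N(\epsilon)\ge e^{cd}/(2d)$ for some $\epsilon,c>0$.
\item If $\psi$ is not constant, the DPMM has $N(\epsilon)\ge e^{cd}/(2d)$ for some $\epsilon,c>0$.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:examples}.

\section{Conclusions and Future Work}
\label{sec:conclusion}

Under (A1)--(A3), and on the quasi-polynomial scale, the DP-GLM learns the same regressions that shallow treed GLMs approximate. The DPMM learns those that shallow trees with constant leaves approximate. The clusters supply nonlinearity in a few covariates at a time, and dependence that is spread over many covariates has to be carried by the slopes. This confirms the advantage that \citet{HBP} observed, and it also marks the limit of that advantage.

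Several questions remain. We do not expect the exponents $2$ and $5$ to be sharp, and we have not tracked the dependence of the constants on $\delta$. Our upper bounds are for time-averaged error. For a non-binary response, our lower bounds concern the predictive distribution, and its mean alone may be easier to learn. Dependent covariates, full covariance kernels and enriched priors are not covered.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\setcounter{subsection}{0}
\renewcommand{\thetheorem}{A-\arabic{theorem}}
\setcounter{theorem}{0}
\section*{Appendix}

No construction below turns a zero slope into a nonzero one, so the proofs of the theorems cover both models. The values of $c$ and $C$ may change from line to line. We write $\E_0$ for $\E_{P_0}$.

\subsection{Preliminaries}

For a joint density $u$, let $u_X$ be its covariate marginal and $u_{Y|X}$ its conditional. The triangle inequality gives
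\begin{equation}\label{eq:cond}
\TV(u,p_0)\le\TV(u_X,p)+\rho(u_{Y|X},f_0),\qquad
\int\TV(u_{Y|X},u'_{Y|X})\,u_X\le2\TV(u,u').
\end{equation}
Put $k_j=\KL(q_{\theta,j}\|p_j)$. For a continuous covariate,
\begin{equation}\label{eq:gauss}
k_j=\tfrac12(\mu_j^2+\sigma_j^2-1)-\log\sigma_j\ \ge\ \tfrac12\big(\mu_j^2+(\sigma_j-1)^2\big).
\end{equation}
So for $\theta\in\Theta_L$ and $L\ge1$ we have $|\mu_j|\le3\sqrt L$ and $e^{-2L}\le\sigma_j\le3\sqrt L$.

By (A3) and Markov's inequality, for every set $A$ and $M>1$,
\begin{equation}\label{eq:contig}
P_0(A)\le MR(A)+B/\log^2M,\qquad R(A)\le MP_0(A)+B/\log^2M .
\end{equation}
The density $R$ is itself a component, $R=f_{\theta^\circ}$, and $\theta^\circ$ lies in every $\Theta_L$. Therefore
\[
\kappa(L)=\inf_{u\in\M_L}\KL(p_0\|u)
\]
is nonincreasing with values in $[0,\sqrt B]$. For $0<t\le1/2$, define
\[
\Lambda_t(u)=\KL\big(p_0\,\|\,(1-t)u+tR\big),\qquad\Delta(u,u')=\int\min(|u-u'|,R).
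\]
The function $\Delta$ is a metric bounded by $1$ and by $2\TV$. We have $\Lambda_t(u)\le\KL(p_0\|u)+2t$ for all $u$, and $\Lambda_t(u)\ge\kappa(L)$ for $u\in\M_L$.

\begin{lemma}\label{lem:cont}
There is a bounded increasing function $\omega_t$, depending only on $t$ and $B$, with $\omega_t(0+)=0$ and $|\Lambda_t(u)-\Lambda_t(u')|\le\omega_t(\Delta(u,u'))$ for all densities $u,u'$.
\end{lemma}

\begin{proof}
Let $\ell_u=\log(t+(1-t)u/R)$, so that $\Lambda_t(u)=\E_0\log V-\E_0\ell_u$. We have
\[
\log t\le\ell_u\le\log(1+u/p_0)+|\log V|\le\sqrt{u/p_0}+|\log V|.
\]
Hence $\E_0\ell_u^2\le C_t^2$ for a constant $C_t$. The set $A=\{|u-u'|>\sqrt\Delta\,R\}$ has $R(A)\le\sqrt\Delta$, and off $A$ we have $|\ell_u-\ell_{u'}|\le\sqrt\Delta/t$. The difference is thus at most $\sqrt\Delta/t+2C_t\sqrt{P_0(A)}$. Now apply (\ref{eq:contig}).
\end{proof}

\begin{lemma}\label{lem:renyi}
There is $c>0$ such that $\int q_\theta^{1-\lambda}p^\lambda\le(1+\lambda\KL(q_\theta\|p))^{-c}$ for all $\theta$ and $0<\lambda\le1/2$.
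\end{lemma}

\begin{proof}
Since $\prod_j(1+\lambda k_j)\ge1+\lambda\sum_jk_j$, it suffices to treat one coordinate. We drop the index $j$ and put $I=-\log\int q^{1-\lambda}p^\lambda$.

In the categorical case, $q^{1-\lambda}p^\lambda\le(1-2\lambda)q+2\lambda\sqrt{pq}$. Bounding $\KL$ by $\chi^2$, we get $I\ge\lambda\sum(\sqrt q-\sqrt p)^2\ge\lambda p_*k/4$.

In the Gaussian case, let $v=\sigma^2$, $e(v)=v-1-\log v$ and $h(v)=\log(1-\lambda+\lambda v)-\lambda\log v$. Then
\[
I=\frac{h(v)}2+\frac{\lambda(1-\lambda)\mu^2}{2(1-\lambda+\lambda v)},\qquad
h'(v)=\frac{\lambda(1-\lambda)e'(v)}{1-\lambda+\lambda v}.
\]
As $v\le2+2e(v)$, we have $1-\lambda+\lambda v\le2(1+\lambda e(v))$. Integrating from $v=1$ gives $h(v)\ge\frac14\log(1+\lambda e(v))$. Therefore
\[
8I\ge\log(1+\lambda e(v))+\frac{\lambda\mu^2}{1+\lambda e(v)}\ge\log(1+2\lambda k).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:radius}}\label{app:radius}

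The proof has three steps:
\begin{itemize}
\item[1)] after $e^{CL}$ observations, the predictive density is nearly as good as any member of $\M_L$;
\item[2)] after $n$ observations, it is close to a member of $\M_{C\log n}$;
\item[3)] a density with the right conditional and the wrong marginal is improved by mixing it with $R$.
\end{itemize}
Let $\Pi$ be the prior on $G$, let $f_G=\int f_\theta\,dG$, and let $M_n$ be the marginal law of $D_n$ under the model. The chain rule gives $\KL(P_0^n\|M_n)=\sum_{i<n}\E\,\KL(p_0\|\hat p_i)$.

\begin{lemma}\label{lem:learn}
For every $\gamma>0$ there is $C$ such that, for all integers $L\ge\log2d$ and $n\ge e^{CL}$,
\[
n^{-1}\KL(P_0^n\|M_n)\le\kappa(L)+\gamma.
\]
\end{lemma}

\begin{proof}
It suffices to obtain $\kappa(L)+8\gamma$ for $\gamma\le1/2$. Put $t=\gamma$ and choose $\gamma'>0$ with $\omega_t(2\gamma')\le\gamma$. Take $u\in\M_L$ with $\KL(p_0\|u)\le\kappa(L)+\gamma$.

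Draw $\theta_1,\dots,\theta_K$ independently from the mixing measure of $u$, and let $u_K=K^{-1}\sum_kf_{\theta_k}$. Fix $M>1$. Since $\int q_\theta\log_+(q_\theta/p)\le L+1$, the part of $f_\theta$ on $\{q_\theta>Mp\}$ has mass at most $(L+1)/\log M$. The remaining part is at most $Me^Lp(x)$. Bounding its variance at each point gives
\[
\E\Delta(u,u_K)\le\frac{2(L+1)}{\log M}+\int\min\big(Me^LK^{-1/2},r(y)\big)\,dy.
\]
Choosing $M$ and then $K$, we can fix $K\le e^{CL}$ atoms with $\Delta(u,u_K)\le\gamma'$.

Put $\theta_0=\theta^\circ$. For $0\le k\le K$, let $\theta_k'$ be any parameter within $\zeta=e^{-C'L}$ of $\theta_k$ in every coordinate, and let $u'=K^{-1}\sum_{k\ge1}f_{\theta'_k}$. Choose $y_0$ with $R(|Y|>y_0)\le\gamma'/2$. For $|y|\le y_0$ and $\tau\ge e^{-L}/2$, the derivatives of $g(y\g\eta,\tau)$ in $\eta$ and $\tau$ are at most $Ce^{2L}$ in absolute value. Together with $d\le e^L$ and the bounds after (\ref{eq:gauss}), this gives
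\[
\int_{|y|\le y_0}|f_{\theta_k}-f_{\theta'_k}|\le\zeta e^{CL}.
\]
The explicit form of the densities and $\E_0Y^2\le B$ give $\E_0|\log(R/f_{\theta_0'})|\le Cd^2\zeta$. For large $C'$ we therefore have $\Delta(u_K,u')\le\gamma'$ and $\E_0|\log(R/f_{\theta_0'})|\le\gamma$.

Let $a_0=t$ and $a_k=(1-t)/K$ for $k\ge1$. Let $\mathcal B$ be the event that, for $0\le k\le K$, the $k$th stick-breaking atom is within $\zeta$ of $\theta_k$ and $w_k/a_k\in[1-\gamma,1-\gamma/2]$. By (A2), each of these neighborhoods has $\G_0$-mass at least $\exp(-e^{CL})$. The density of $(w_0,\dots,w_K)$ is at least $\alpha^{K+1}(1-\sum_{k\le K}w_k)^{\alpha-1}$. So $-\log\Pi(\mathcal B)\le e^{CL}$.

On $\mathcal B$ we have $f_G\ge(1-\gamma)\min(1,f_{\theta_0'}/R)\,((1-t)u'+tR)$. Hence
\[
\KL(p_0\|f_G)\le3\gamma+\Lambda_t(u')\le4\gamma+\Lambda_t(u)\le\kappa(L)+7\gamma.
\]
Restricting the prior to $\mathcal B$ and applying Jensen's inequality gives
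\[
\KL(P_0^n\|M_n)\le n\sup_{G\in\mathcal B}\KL(p_0\|f_G)-\log\Pi(\mathcal B),
\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:post}
For every $\gamma>0$ there is $C\ge3$ such that $\E\,\hat G_n(\Theta_{C\log n}^c)\le\gamma$ for all $n\ge(2d)^C$.
\end{lemma}

\begin{proof}
Increasing $C$ lets us assume that $n$ exceeds any given constant. Fix a large constant $A$. We first construct, for $2\le m\le n$, a set $E_m$ of $m$-tuples of covariate vectors such that
\begin{equation}\label{eq:tests}
P^m(E_m^c)\le n^{-2m},\qquad
\int_{\KL(q_\theta\|p)>C\log n}Q_\theta^m(E_m)\,\G_0(d\theta)\le e^{-Am}.
\end{equation}
Here $Q_\theta$ is the law with density $q_\theta$, and $C$ depends on $A$.

\textit{Small clusters.} Take two draws from $q_{\theta,j}$ with the same $\theta\sim\G_0$. The indicators that they fall in a fixed half-line, or in a fixed level, have covariance bounded away from zero. So the Hellinger affinity between their joint law and $p_j\otimes p_j$ is at most $e^{-c_0}$, for a constant $c_0>0$. Since $\G_0$ is a product, the affinity between $\int Q_\theta^2\,d\G_0$ and $P^2$ is at most $e^{-c_0d}$. The likelihood ratio test on the first two vectors has both errors at most $e^{-c_0d}$. This gives (\ref{eq:tests}) when $2m\log n\le c_0d$.

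\textit{Large clusters.} Now let $c_0d<2m\log n$. Define
\[
W_j=\sup_\theta\sum_{i\le m}\log\frac{q_{\theta,j}(x_{ij})}{p_j(x_{ij})}.
\]
Under $P^m$ these variables are independent, and they have exponential tails uniformly in $m\ge2$. For a categorical covariate with empirical frequencies $\bar p_j$, this follows from $W_j\le m\|\bar p_j-p_j\|_2^2/p_*$ and Hoeffding's inequality. For a continuous covariate with sample mean $\bar x$ and unbiased sample variance $v$,
\[
W_j=\frac m2\Big(\bar x^2+e\big(\tfrac{m-1}mv\big)\Big)\le\frac{m\bar x^2}2+(m-1)e(v)+1,
\]
where $e(v)=v-1-\log v$. Chernoff's bound for $\chi^2_{m-1}$ gives $\p((m-1)e(v)>2w)\le2e^{-w}$.

Consequently $E_m=\{\sum_jW_j\le C_1m\log n\}$ satisfies the first part of (\ref{eq:tests}) for some constant $C_1$. On $E_m$ we have $\sum_i\log(q_\theta/p)(x_i)\le C_1m\log n$ for every $\theta$. Take $\lambda=1/\log n$. If $\KL(q_\theta\|p)>C\log n$, then Markov's inequality and Lemma~\ref{lem:renyi} give
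\[
Q_\theta^m(E_m)\le\Big(e^{C_1}\int q_\theta^{1-\lambda}p^\lambda\Big)^m\le\big(e^{C_1}(1+C)^{-c}\big)^m.
\]
This is at most $e^{-Am}$ for large $C$, which proves (\ref{eq:tests}).

\textit{Change of measure.} Let $\mathcal E$ be the event that $\max_i|Y_i|\le n$ and that $(X_i)_{i\in S}\in E_{|S|}$ for all $S\subset\{1,\dots,n\}$ with $|S|\ge2$. Then $P_0^n(\mathcal E^c)\le(B+2)/n$. Let $\mathcal F$ be the event that $\mathcal E$ occurs and more than $3\gamma n$ of the $\theta_i$ lie outside $\Theta_{C\log n}$. Let $\mathbb M$ be the law of $(D_n,\theta_{1:n})$ under the model. The event $\mathcal F$ requires one of the following.
\begin{itemize}
\item There are at least $\gamma n$ clusters. This has $\mathbb M$-probability at most $(C'\log n/(\gamma n))^{\gamma n}$.
\item The event $\mathcal E$ occurs, and non-singleton clusters with $\KL(q_\theta\|p)>C\log n$ contain at least $\gamma n$ observations. Given the partition, clusters are independent. By (\ref{eq:tests}) and a union bound over sets of clusters, the probability is at most $2^ne^{-A\gamma n}$.
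\item At least $\gamma n$ observations have $\tau_i>n^2$ and $|Y_i|\le n$. The probability is at most $2^nn^{-\gamma n}$.
\item Some $\theta_i$ has $\tau_i<1/n$, or has $\tau_i\le n^2$ and $\|\beta_i\|_\infty>n^3$. By (A2) the probability is at most $C'nde^{-cn^2}$.
\end{itemize}
Thus $\mathbb M(\mathcal F)\le e^{-A\gamma n/2}$ when $A$ and then $n$ are large.

Let $\p$ be the law of $(D_n,\theta_{1:n})$ when $D_n\sim P_0^n$ and $\theta_{1:n}$ is drawn from the posterior. By Lemma~\ref{lem:learn}, $\KL(\p\|\mathbb M)=\KL(P_0^n\|M_n)\le(\sqrt B+1)n$. The data processing inequality gives
\[
\p(\mathcal F)\le\frac{(\sqrt B+1)n+\log2}{A\gamma n/2},
\]
which is at most $\gamma$ for large $A$. By (\ref{eq:urn}), $\E\hat G_n(\Theta_{C\log n}^c)\le4\gamma+(\alpha+B+2)/n\le5\gamma$. Finally, rescale $\gamma$.
\end{proof}

\begin{lemma}\label{lem:marginal}
For every $s>0$ there are $t\in(0,1/2]$ and $\epsilon_1>0$ such that every positive density $u$ with $\KL(p_0\|u)<\infty$ satisfies
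\[
\TV(u_X,p)^2\le s+\frac{\KL(p_0\|u)-\Lambda_t(u)}t+3\cdot\1\{\rho(u_{Y|X},f_0)>\epsilon_1\}.
\]
\end{lemma}

\begin{proof}
Let $Z=R/u$. The numerator is $\Gamma=\E_0\log(1-t+tZ)\ge-2t$. So we may assume $\rho(u_{Y|X},f_0)\le\epsilon_1$. For $M>3$, the bound $\log(1+z)\ge z-z^2$ on $z\ge-1/2$ gives
\[
\Gamma/t\ge\E_0\min(Z,M)-1-tM^2=\E_R\min(p_0/u,MV)-1-tM^2.
\]
Let $a=u_X/p$, and for $s'\in(0,1)$ let $A=\{f_0<(1-s')u_{Y|X}\}\cup\{MV<3\}$. Off $A$, the last minimum is at least $(1-s')\min(1/a,3)$. We have the elementary inequality
\[
\min(1/a,3)\ge2-a+(1-a)_+^2 .
\]
Since $\E_Pa=1$ and $\E_P(1-a)_+=\TV(u_X,p)$, it follows that
\[
\Gamma/t\ge\TV(u_X,p)^2-3s'-3R(A)-tM^2.
\]
The first set in $A$ has $P_0$-probability at most $\epsilon_1/s'$. The second has $R$-probability at most $B/\log^2(M/3)$. Choose $s'$, then $M$ and $\epsilon_1$ using (\ref{eq:contig}), and then $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
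For the first inequality, let $L=L(\epsilon)$ and take $u\in\M_L$ with $\TV(u,p_0)\le\epsilon$. Then $\kappa(L)\le\Lambda_t(u)\le2t+\omega_t(2\epsilon)$, which is at most $\delta^2$ for suitable $t$ and $\epsilon$. Pinsker's inequality and the chain rule give $2\rho(\hat f_i,f_0)^2\le\KL(p_0\|\hat p_i)$. Now apply Lemma~\ref{lem:learn} with $\gamma=\delta^2$, and Jensen's inequality.

For the second inequality, fix $s$ and take $t,\epsilon_1$ from Lemma~\ref{lem:marginal}. Then fix small $\gamma$ and $\epsilon$, and suppose $N=N(\epsilon)<\infty$. Let $C_1$ and $C_2$ be the constants of Lemmas~\ref{lem:learn} and~\ref{lem:post} for $\gamma$. Choose $C_3\ge\max(C_1,1)$ with $\gamma(2d)^{C_3}\ge(2d)^{C_2}$ for all $d$. Define
\[
L_0=\lceil\log(2dN)\rceil,\qquad n_k=\lceil e^{C_3L_k}\rceil,\qquad L_{k+1}=\lceil C_2\log n_k\rceil.
\]
As $\kappa$ takes values in $[0,\sqrt B]$, some $k\le\sqrt B/\gamma$ has $\kappa(L_k)\le\kappa(L_{k+1})+\gamma$. Put $n=n_k$ and $L=L_{k+1}$. Then $n\ge N$ and $L\le C\log(2dN)$.

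Let $\hat u=\hat p_i$, with $i$ uniform on $\{0,\dots,n-1\}$. Obtain $\tilde u\in\M_L$ from $\hat u$ by moving all mixing mass outside $\Theta_L$ to $\theta^\circ$. The definition of $N$, Lemma~\ref{lem:learn}, and Lemma~\ref{lem:post} for $i\ge\gamma n$ give
\[
\E\rho(\hat u_{Y|X},f_0)\le\epsilon,\qquad\E\KL(p_0\|\hat u)\le\kappa(L)+2\gamma,\qquad\E\TV(\hat u,\tilde u)\le3\gamma.
\]
Also $\Lambda_t(\hat u)\ge\kappa(L)-\omega_t(\Delta(\hat u,\tilde u))$. Taking expectations in Lemma~\ref{lem:marginal},
\[
\E\,\TV(\hat u_X,p)^2\le s+\frac{2\gamma+\E\,\omega_t(\Delta(\hat u,\tilde u))}t+\frac{3\epsilon}{\epsilon_1}.
\]
The middle term tends to zero with $\gamma$, uniformly, because $\omega_t$ is bounded and $\omega_t(0+)=0$. By (\ref{eq:cond}), choosing $s$, $\gamma$ and $\epsilon$ small in this order gives $\E\TV(\tilde u,p_0)\le\delta$. Some realization of $\tilde u$ then shows that $L(\delta)\le L$.
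\end{proof}

\subsection{Mixtures with No Heavily Used Covariate}\label{app:spread}

In this section $X\sim P$. A \textit{resampling kernel} is a product density with factors
\begin{equation}\label{eq:resample}
q_j=(1-\pi_j)p_j+\pi_j\nu_j,
\end{equation}
where $\pi_j\in[0,1]$, $\nu_j$ is a density, and $\nu_j\le2p_j$ whenever $\pi_j<1$. In that case $|q_j/p_j-1|\le\pi_j$. Conversely, every density satisfying this bound has such a representation.

The kernel defines a random map $\Phi$. Choose a set $J$ by including each $j$ independently with probability $\pi_j$, and draw independent $\xi_j\sim\nu_j$. Then $\Phi x$ is $x$ with $x_j$ replaced by $\xi_j$ for $j\in J$. If $\Phi$ is independent of $X$, then $\Phi X$ has density $\prod_jq_j$.

Now let the kernel depend on a random parameter $\theta$. Expectations include $\theta$ and $\Phi$.

\begin{definition}
The random kernel is \emph{$\epsilon$-spread} if the law of $\Phi X$ is within $\epsilon$ of $P$ in total variation, and $\sum_j\E[\pi_j^3]\,\E[\pi_j]\le\epsilon$.
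\end{definition}

The second condition implies $\E\pi_j\le\epsilon^{1/4}$ for all $j$. In this section $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly in everything except $p_*$.

A \textit{ridge function} has the form $\varphi(x)=\psi(\sum_jA_j(x_j))$, where $\psi:\mathbb R\to[0,1]$ is monotone and $A_j$ is linear for continuous covariates. Freezing some coordinates of a ridge function gives a ridge function. In particular, $\varphi\circ\Phi$ is one for each realization of $\Phi$.

\begin{lemma}\label{lem:stable}
Let the kernel be $\epsilon$-spread. Let $X'$ be independent of $(\theta,\Phi)$, with independent coordinates whose densities satisfy $|q'_j/p_j-1|\le\pi'_j\le1/2$. Suppose that $\sum_j(\pi_j'\,\E\pi_j)^2\le\sqrt\epsilon$. Then $\E|\varphi(\Phi X')-\varphi(X')|=o(1)$ for every ridge function $\varphi$. In particular, this holds for $X'=X$.
\end{lemma}

\begin{proof}
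Center each $A_j$ under $p_j$, let $s_j$ be its standard deviation, and put $A=\sum_jA_j$. Fix an integer $m$ and $\gamma>0$. Call the $m$ indices with the largest $s_j$ the head, and the others the tail. The set $J$ meets the head with probability at most $m\epsilon^{1/4}$. This settles the case of an empty or null tail. Otherwise rescale so that $U=\sum_{\rm tail}A_j$ has variance one under $P$.

\textit{The tail barely moves.} Write $U(\Phi x)=U(x)+W-U_J(x)$. Here $W=\sum A_j(\xi_j)$ and $U_J(x)=\sum A_j(x_j)$, with both sums over the tail indices in $J$. We have
\[
\E U_J(X)^2=\sum_{\rm tail}s_j^2\,\E\pi_j\le\epsilon^{1/4}.
\]
The variable $W$ is independent of $X$, and the law of $\Phi X$ is within $\epsilon$ of $P$. Thus, for $|z|\le1$,
\[
\big|\E e^{izU(X)}\big|\,\big|1-\E e^{izW}\big|\le2\epsilon+\epsilon^{1/8}.
\]
The first factor is at least $1-z^2/2\ge1/2$. So $\E e^{izW}\to1$ on $[-1,1]$. By $1-\cos2a\le4(1-\cos a)$, the same holds on every bounded interval. Hence $W\to0$ in probability, uniformly.

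Next, $|\E A_j(X_j')|\le\pi_j's_j$ and $\operatorname{Var}A_j(X_j')\le2s_j^2$. By the Cauchy--Schwarz inequality,
\[
\E|U_J(X')|\le\sum_{\rm tail}s_j\pi_j'\,\E\pi_j+\sqrt2\,\epsilon^{1/8}\le\epsilon^{1/4}+\sqrt2\,\epsilon^{1/8}.
\]
It follows that $\p(|A(\Phi X')-A(X')|>\gamma)=o(1)$ for fixed $m$ and $\gamma$.

\textit{The index is anti-concentrated.} We claim that
\begin{equation}\label{eq:anti}
\sup_a\p(|A(X')-a|\le\gamma)\le C(m^{-1/2}+\gamma).
\end{equation}
Adding an independent term cannot increase the left side, so we may consider the head or the tail alone.

Suppose that every head index has $s_j\ge\gamma$. As $q_j'\ge p_j/2$, each head term puts mass at most $1-c$ on any interval of length $\gamma$. The Kolmogorov--Rogozin inequality \citep{Petrov} says that a sum of $m$ such independent terms puts mass at most $C/\sqrt{cm}$ on any interval of that length.

Otherwise, every tail index has $s_j<\gamma$. Then $U(X')$ has variance at least $1/2$, and the third absolute central moments of its terms sum to at most $C\sum_{\rm tail}s_j^3\le C\gamma$. By the Berry--Esseen theorem, its distribution function is within $C\gamma$ of a normal one with the same variance. This proves (\ref{eq:anti}).

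The level sets of $\psi$ are half-lines. Integrating over the levels gives
\[
\E|\varphi(\Phi X')-\varphi(X')|\le o(1)+C(m^{-1/2}+\gamma).
\]
Finally let $m\to\infty$ and $\gamma\to0$.
\end{proof}

The next lemma replaces weights that depend on $x$ by constant weights.

\begin{lemma}\label{lem:key}
Let the kernel be $\epsilon$-spread, and let $\varphi_\theta$ be a measurable family of ridge functions. Define
\[
\varphi^*(x)=\E[\varphi_\theta(x)\g\Phi X=x],\qquad\bar\varphi(x)=\E[\varphi_\theta(\Phi x)].
\]
Then $\E|\varphi^*(\Phi X)-\bar\varphi(\Phi X)|=o(1)$.
\end{lemma}

\begin{proof}
Fix $M\ge2$. Let $(\theta_a,\Phi_a)$, $a\le M$, be independent copies of $(\theta,\Phi)$, independent of $X$. Put $Z=\Phi_1\cdots\Phi_MX$ and $\varphi_a=\varphi_{\theta_a}$.

\textit{The order of the maps hardly matters.} Condition on $\theta_{1:M}$. Applying the maps to $X$ in any order gives a product law. Dropping the index $j$, one coordinate has density
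\[
p\prod_a(1-\pi_a)+\sum_a\pi_a\nu_a\prod_{b\text{ applied after }a}(1-\pi_b).
\]
For two orders, these densities differ pointwise by at most $\sum_{a\ne b}\pi_a\pi_b\nu_a$. We claim that their squared Hellinger distance is at most $C_M\sum_{a\ne b}\pi_a^3\pi_b$.

If all $\pi_a\le1/(2M)$, both densities are at least $p/2$, and $\nu_a\le2p$. The squared distance is then at most $C(\sum_{a\ne b}\pi_a\pi_b)^2$, and we use $2\pi_a^2\pi_b^2\le\pi_a^3\pi_b+\pi_a\pi_b^3$. Otherwise the largest value $\pi_c$ exceeds $1/(2M)$. The squared distance is at most the $L^1$ distance, which is at most
\[
M^2\pi_c\sum_{b\ne c}\pi_b\le4M^4\pi_c^3\sum_{b\ne c}\pi_b.
\]
This proves the claim. Squared Hellinger distance is subadditive over coordinates. Taking expectations, we find that reordering the maps changes the joint law of $(\theta_{1:M},Z)$ by at most $C_M\sqrt\epsilon$ in total variation.

\textit{Each pair of clusters explains $Z$.} A Markov kernel contracts total variation. So, by induction, applying $k$ independent copies of $\Phi$ to $X$ gives a law within $k\epsilon$ of $P$. Move any two maps to the outside of the composition. For fixed $M$ and $a\ne b$ we obtain, in total variation up to $o(1)$,
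\begin{equation}\label{eq:pairs}
(\theta_a,Z)\approx(\theta_1,\Phi_1X),\qquad(\theta_a,\theta_b,Z)\approx(\theta_1,\theta_2,\Phi_1\Phi_2X).
\end{equation}

\textit{The residuals are nearly orthogonal.} Let $\zeta_a=\varphi_a(Z)-\bar\varphi(Z)$. We show that $\E\zeta_a\zeta_b=o(1)$ for $a\ne b$. We claim that, in $L^1$ up to $o(1)$,
\begin{equation}\label{eq:three}
\varphi_1(\Phi_1\Phi_2X)\approx\varphi_1(\Phi_1X),\qquad
\bar\varphi(\Phi_1\Phi_2X)\approx\bar\varphi(X),\qquad
\varphi_2(\Phi_1\Phi_2X)\approx\varphi_2(\Phi_2X).
\end{equation}
The first statement is Lemma~\ref{lem:stable} for the map $\Phi_2$ and the ridge function $\varphi_1\circ\Phi_1$. The second follows from two uses of that lemma, because $\bar\varphi\circ\Phi_1$ and $\bar\varphi$ are averages of ridge functions.

For the third, let $H=\{j:\pi_j(\theta_2)>1/2\}$. The map $\Phi_1$ overwrites a coordinate in $H$ with probability at most $8\sum_j\E\pi_j^3\,\E\pi_j\le8\epsilon$. Since $\E\pi_j^2\,\E\pi_j\le\E\pi_j^3$, we also have
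\[
\E\sum_j\pi_j(\theta_2)^2(\E\pi_j)^2\le\epsilon.
\]
So this sum is at most $\sqrt\epsilon$ except with probability $\sqrt\epsilon$. Condition on such a $\theta_2$ and on the coordinates of $\Phi_2X$ in $H$. Freeze these coordinates in $\varphi_2$. Apply Lemma~\ref{lem:stable} to the resulting function and the map $\Phi_1$, where $X'$ equals $\Phi_2X$ off $H$ and is drawn from $P$ on $H$. This proves (\ref{eq:three}).

Given $X$, the variables $\varphi_1(\Phi_1X)-\bar\varphi(X)$ and $\varphi_2(\Phi_2X)-\bar\varphi(X)$ are independent with mean zero. With (\ref{eq:pairs}) and (\ref{eq:three}), this gives $\E\zeta_a\zeta_b=o(1)$.

\textit{Conclusion.} Let $F$ be the sign of $\varphi^*-\bar\varphi$. By (\ref{eq:pairs}),
\[
\E|\varphi^*(\Phi X)-\bar\varphi(\Phi X)|
=\E\Big[F(Z)\frac1M\sum_a\zeta_a\Big]+o(1)\le M^{-1/2}+o(1).
\]
Since $M$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}}\label{app:tree}

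\paragraph{From trees to mixtures.}
Let $f$ have complexity at most $T=T(\epsilon)$, with $\rho(f,f_0)\le\epsilon$. Put $h=\epsilon2^{-T}$. For a continuous covariate, write $X_j=W_j+h\xi_j$ with independent $W_j\sim N(0,1-h^2)$ and $\xi_j\sim N(0,1)$. For a categorical covariate, put $W_j=X_j$.

Run the tree on $W$, and let $I$ be the set of covariates consulted. Given $(I,W_I)$, the law of $X$ is a product. Its factors are $N(W_j,h^2)$ or $\delta_{W_j}$ for $j\in I$, and $p_j$ otherwise. Take this product as $q_\theta$, and draw $(\beta,\tau)$ from $H_{\ell(W)}$. This defines a mixture $u$.

There are fewer than $2^T$ splits, and each separates $W$ from $X$ with probability at most $Ch$. Hence $\TV(u,pf)\le C\epsilon$. Moreover,
\[
\KL(q_\theta\|p)\le T\log\frac1{hp_*}+\frac12\sum_{j\in I\text{ continuous}}W_j^2.
\]
The event $\{j\in I\}$ is independent of $W_j$, so the last sum has mean at most $T$. Move the mixing mass on which it exceeds $T/\epsilon$ to $\theta^\circ$. The result is within $C\epsilon$ of $p_0$, for an absolute constant $C$. It lies in $\M_L$ for some $L\le C_\epsilon(T^2+\log2d)$. This proves the first inequality.

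\paragraph{From mixtures to trees.}
Let $L=L(\epsilon)$, and take $u\in\M_L$ with $\TV(u,p_0)\le\epsilon$. Below, $C_\epsilon$ may depend on $\epsilon$, while $c$ and $C$ do not. The notation $o(1)$ refers to $\epsilon\to0$.

\textit{Step 1: resampling kernels.} For $\theta\in\Theta_L$, define
\[
\pi_j=\min(1,\Omega k_j^{2/5}),\qquad\Omega=C_\epsilon L^{1/20},
\]
with $C_\epsilon$ large. Then
\begin{equation}\label{eq:budget}
\sum_j\pi_j^{5/2}\le L':=\Omega^{5/2}L\le C_\epsilon L^{9/8}.
\end{equation}
We bring each factor $q_j=q_{\theta,j}$ into the form (\ref{eq:resample}). Nothing is needed if $\pi_j\in\{0,1\}$. For a categorical covariate with $\pi_j<1$, Pinsker's inequality gives $|q_j/p_j-1|\le\sqrt{k_j}/p_*\le\pi_j$.

For a continuous covariate with $0<\pi_j<1$, the value $k_j\le\Omega^{-5/2}$ is small. By (\ref{eq:gauss}),
\[
|\log(q_j/p_j)(x)|\le C\sqrt{k_j}\,(1+x^2).
\]
This is at most $\pi_j/4$ on $S=\{x:x^2\le c\,\Omega k_j^{-1/10}\}$. Replace $q_j$ by $p_j$ off $S$, and rescale it on $S$ so that it integrates to one. The new log ratio is at most $\pi_j/2$ in absolute value, so the new ratio is within $\pi_j$ of one. The change in total variation is at most
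\[
\int_{S^c}(p_j+q_j)\le C\exp(-c\,\Omega k_j^{-1/10})\le Ck_j\Omega^{-20}.
\]
These changes sum to at most $CL\Omega^{-20}\le\epsilon$.

\textit{Step 2: cells.} Divide each continuous axis into the two rays outside $[-b,b]$, with $b=C_\epsilon L$, and equal intervals inside. By the bounds after (\ref{eq:gauss}) and $d\le e^L$, every original factor $q_{\theta,j}$ gives the rays mass at most $\epsilon/d$. On $[-b,b]$, the derivative of $\log(q_{\theta,j}/p_j)$ is at most $e^{C_\epsilon L}$ in absolute value. So $e^{C_\epsilon L}$ intervals suffice to make its oscillation on each at most $\epsilon/d$. For a categorical covariate, the cells are the levels.

Consider the operation that keeps the mass of each cell and redistributes it in proportion to $p_j$. It moves $q_{\theta,j}$ by at most $C\epsilon/d$. It also contracts total variation and preserves the form (\ref{eq:resample}). Apply it to the factors from Step 1, and keep the mixing measure and the GLMs unchanged. We obtain a mixture $\tilde u$ of resampling kernels with
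\[
\TV(\tilde u,p_0)\le C\epsilon.
\]
Under $\tilde u$, the position of a covariate within its cell carries no information about $\theta$.

\textit{Step 3: the tree.} Let $(\theta,X)$ follow $\tilde u$. A query reveals the cell of one covariate and costs at most $C_\epsilon L$ binary splits. Write $\E_v$ for expectation given that $X$ reaches the node $v$. At $v$, query any unqueried covariate $j=j(v)$ with $\E_v\pi_j>\epsilon/L'$. Stop if there is none. Nodes of probability zero are made into arbitrary leaves.

No covariate is queried twice on a path. By (\ref{eq:budget}), the tower property and Jensen's inequality,
\[
L'\ge\E\sum_{j\text{ queried}}\pi_j^{5/2}
=\sum_{v}\p(X\text{ reaches }v)\,\E_v\pi_{j(v)}^{5/2}
\ge(\epsilon/L')^{5/2}\,\E[\text{number of queries}].
\]
The expected number of queries is therefore at most $C_\epsilon L^{63/16}$. Cut the tree after $C_\epsilon L^4$ queries, so that a cut is reached with probability at most $\epsilon$. The binary depth is at most $C_\epsilon L^5$.

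\textit{Step 4: the leaves.} Fix a leaf $v$ where the procedure stopped, and let $I$ be its set of queried covariates. Given $v$, the vector $X_I$ is independent of $(\theta,X_{I^c})$, and it has the same conditional law as under $P$. Given also $\theta$, the vector $X_{I^c}$ follows the resampling kernel of $\theta$. The stopping rule and (\ref{eq:budget}) give
\[
\sum_{j\notin I}\E_v\pi_j^3\,\E_v\pi_j\le\epsilon.
\]
As in (\ref{eq:cond}), the distance between the laws of $X$ given its leaf under $\tilde u$ and under $P$ has mean at most $C\epsilon$. So, outside a set of leaves of probability $C\sqrt\epsilon$, the random kernel on $I^c$ is $\sqrt\epsilon$-spread.

In such a leaf, draw $\theta$ from its conditional law and draw its map $\Phi$ on $I^c$. For each overwritten $j$, delete the $j$th term of the linear predictor and add $\beta_j(\xi_j)$ to the intercept. Let $H_v$ be the law of the resulting $(\beta,\tau)$. In the other leaves use $\beta=0$ and $\tau=1$. This defines a treed GLM $f$.

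Fix $y$ and $x_I$. The distribution function of $g(\cdot\g\eta_\beta(x),\tau)$ at $y$ is a ridge function $\varphi_\theta$ of $x_{I^c}$. In Lemma~\ref{lem:key}, $\varphi^*$ is then the conditional distribution function under $\tilde u$, and $\bar\varphi$ is that of $f$. Apply the lemma, average over $x_I$ and $v$, and use (\ref{eq:cond}) to pass from $\tilde u$ to $p_0$. If $F$ and $F_0$ are the conditional distribution functions of $f$ and $f_0$, we obtain
\begin{equation}\label{eq:weak}
\vartheta:=\sup_y\int|F(y\g x)-F_0(y\g x)|\,P(dx)=o(1).
\end{equation}
After Step 2, each continuous $\xi_j$ has $\E|\xi_j|\le b+1$. So the new intercept has mean absolute value at most $e^{C_\epsilon L}$. Set it to zero when it exceeds $e^{C_\epsilon L}/\epsilon$ in absolute value. This preserves (\ref{eq:weak}), and $f$ now has complexity at most $C_\epsilon L^5$.

\textit{Step 5: total variation.} For a discrete response and any integer $y_0\ge1$,
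\[
\rho(f,f_0)\le2(y_0+1)\vartheta+B/y_0^2.
\]
For a continuous response, convolve $f$ and $f_0$ in $y$ with $N(0,h^2)$, $h\le1$, to obtain $f^h$ and $f_0^h$. Then $f^h$ is the same treed GLM with $\tau^2$ replaced by $\tau^2+h^2$. Integration by parts gives $\int|f^h(y\g x)-f_0^h(y\g x)|\,P(dx)\le\vartheta/h$ for each $y$. By (A3),
\[
\rho(f^h,f_0)\le2y_0\vartheta/h+(B+1)/y_0^2+Bh.
\]
In either case, choose $y_0$ large, $h$ small and then $\epsilon$ small to make the error at most $\delta$. \qed

\subsection{Proofs for the Examples}\label{app:examples}

\begin{proof}[Proof of Corollary \ref{cor:diffuse}]
Choose $\epsilon$ by composing Theorems~\ref{thm:radius} and~\ref{thm:tree} at accuracy $\delta/2$, and suppose $N(\epsilon)<\infty$. There is a treed GLM $f$ with $\rho(f,f_0)\le\delta/2$ that consults at most $m\le C\log^4(2dN(\epsilon))$ covariates on each path.

Let $X'$ be an independent copy of $X$, and run the tree on $X'$. Let $Z$ agree with $X'$ on the consulted covariates and with $X$ on the others. Then $Z\sim P$, and $Z$ lies in the same leaf as $X'$. Hence $\bar f(y\g X)=\E[f(y\g Z)\g X]$ is a mixture of GLMs in $X$ with constant weights.

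We use the hybrid argument of \citet{OSSS}. Obtain $Z^k$ from $Z$ by restoring the values of $X$ on the first $k$ consulted covariates. Thus $Z^0=Z$ and $Z^m=X$. Condition on the values of $X'$ at the first $k-1$ consulted covariates. The $k$th consulted index, if there is one, is then determined. Under this conditioning $Z^{k-1}\sim P$, and $Z^k$ is obtained from it by redrawing that coordinate independently. Each step therefore changes $f_0(\cdot\g Z^k)$ by at most $\iota$ in expected total variation.

By convexity, $\rho(\bar f,f_0)\le\delta/2+m\iota$. If (i) fails, then $m\iota>\delta/2$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:index}]
Assumption (A3) holds with $B$ depending only on $\psi$. If $\psi$ is affine, then $p_0$ is a single component with bounded coefficients, so $L(\epsilon)\le C\log2d$ for all $\epsilon$. Theorem~\ref{thm:radius} gives (i).

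For (ii) and (iii), by the same theorem it suffices to find $\delta,c>0$ with $L(\delta)\ge cd$ for all $d$. Suppose there are none. Then there is a sequence of dimensions and mixtures $u\in\M_L$ along which $L/d\to0$ and $\TV(u,p_0)\to0$.

Let $(\theta,X,Y)$ follow $u$, and put $U=d^{-1/2}\sum_jX_j$. Given $\theta$, the pair $(U,Y)$ is Gaussian. So we can write
\[
U=a+s\xi,\qquad Y=b_0+b_1\xi,
\]
where $\xi\sim N(0,1)$ is independent of $(a,s,b_0,b_1)$, and $b_0$ includes the residual noise. For the DPMM, $b_1=0$.

Since $s^2=d^{-1}\sum_j\sigma_j^2$, (\ref{eq:gauss}) gives $|s-1|\le\sqrt{2L/d}\to0$. The law of $U$ tends to $N(0,1)$, so characteristic functions show that $a\to0$ in probability. The variables $Y$ are tight, and $\p(|Y|\le M\g b_0,b_1)\le M/|b_1|$. Hence $b_1$ is tight, and so is $b_0$.

Pass to a subsequence along which $(b_0,b_1)$ converges in law. In the limit, $(b_0,b_1)$ is independent of $\xi$, and $(\xi,b_0+b_1\xi)$ has the law of $(U,Y)$ under $P_0$. Thus $b_0+b_1z\sim N(\psi(z),1)$ for almost every $z$. It follows that $b_0$ and $b_1$ are integrable and that $\psi(z)=\E b_0+z\,\E b_1$. So $\psi$ is affine, and for the DPMM it is constant. This is a contradiction.
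\end{proof}

\end{document}
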